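# Redescending M-estimators with a Guaranteed Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shevlyakov, Morgenthaler and Shurygin showed that Smith's estimator of location minimizes the maximal variance sensitivity over the symmetric unimodal densities with variance at most one. That criterion leaves the asymptotic variance unconstrained. We solve the problem with the maximal asymptotic variance held below any level $v>1$, for spherically symmetric unimodal densities in any dimension. When the constraint is binding, the optimal score is determined by three equations in three parameters and by a pair of least favorable densities; one density never suffices. On the line, Smith's estimator is optimal exactly when $v\ge 121/70$, and for smaller $v$ the optimal score is a cubic of Smith's type with one inserted arc. As $v\downarrow1$, the optimal sensitivity on the line grows like $\frac23\,[2\log(1/(v-1))]^{3/2}$, while that of the retuned Smith and biweight estimators is at least of order $(v-1)^{-3/2}$.

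AMS Subject Classification: 62G35

Keywords: redescending M-estimators; minimax robustness; variance sensitivity; least favorable densities

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from $f(x-\theta)$ with $f$ symmetric, and that $\theta$ is estimated from the equation $\sum_i\psi(X_i-\widehat\theta)=0$. On the line, the asymptotic variance and the variance sensitivity of this M-estimator are

$$V(\psi,f)=\frac{\int\psi^2f\,dx}{\left(\int\psi f'\,dx\right)^2},\qquad \mathrm{VS}(\psi,f)=\frac{\int\psi^2\,dx}{\left(\int\psi f'\,dx\right)^2}.\tag{1}$$

The first is the criterion of Huber (1964). The second, due to Shurygin (1994), is the integral of the squared influence function, and keeping it small leads to redescending scores.

Two optimality results form our starting point. If the density is known, the least sensitive score with a prescribed variance is Shurygin's conditionally optimal score

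$$\psi=-f'/(f+\lambda)\tag{2}$$

(Shurygin, 1994; see also Lisitsin and Gavrilov, 2015). If the density ranges over the class $\mathcal F$ of symmetric unimodal densities with variance at most one, Shevlyakov *et al.* (2008, Theorem 2) proved that the maximal sensitivity is minimized by Smith's score

$$\psi(x)=x\,(7-x^2)_+ .\tag{3}$$

The underlying minimization of $\int f'^2dx$ also appears in Terrell (1990) and Lutwak *et al.* (2005), and in several dimensions in Bercher (2012).

The first result concerns one density only. The second ignores the variance, which for (3) turns out to reach $121/70\approx1.73$ on $\mathcal F$, against $1$ for the sample mean. The problem that combines them is to find

$$S(v)=\inf\Big\{\sup_{f\in\mathcal F}\mathrm{VS}(\psi,f):\ \sup_{f\in\mathcal F}V(\psi,f)\le v\Big\}.\tag{4}$$

Shevlyakov *et al.* (2008) propose this criterion in their introduction, and their Theorem 2 is the case $v=\infty$. Here we solve (4) for every $v>1$ and, for spherically symmetric unimodal densities, in every dimension. When the constraint is binding, the two suprema are attained at different densities $f_1$ and $f_2$, and the optimal score is

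$$\psi=-\frac{M_1\nabla f_1+M_2\nabla f_2}{1+M_2f_2}\tag{5}$$

with constants $M_1,M_2>0$. Dropping $M_1$ gives the form (2), and dropping $M_2$ gives the form that leads to (3).

Other problems with two criteria have been solved before. Hampel *et al.* (1981) bound the change-of-variance function at a fixed model and with a prescribed rejection point. Martin and Zamar (1993) and Fraiman *et al.* (2001) balance variance against contamination bias. Jaffe *et al.* (2026) balance variance against a different sensitivity, based on derivatives with respect to the data, in parametric models. From earlier work we borrow the representation of unimodal laws by Khinchin (1938), the duality for moment problems (Isii, 1962), Huber's use of the expression $2\psi'-\psi^2$, and the multiplier argument of John (1948). Weber's equation, which describes part of our score, is known in Huber's theory for classes with bounded variance (Shevlyakov and Vilchevski, 2002).

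The paper is organized as follows. Section 2 reduces the two guarantees in (4) to pointwise inequalities for a weight function. Section 3 proves the minimax property, finds the optimal estimators, and determines the behavior of $S(v)$ as $v\downarrow 1$. Section 4 contains some final comments.

## 2 Guaranteed Variance and Sensitivity

### 2.1 The classes $\mathcal F$ and $\Psi$

We work in $\mathbb R^k$, $k\ge1$, write $\omega$ for the volume of the unit ball, and put $m=k+2$. The class $\mathcal F$ consists of the densities satisfying the following conditions.

($\mathcal F1$) $f(x)=g(|x|)$, where $g$ is bounded, nonincreasing and locally absolutely continuous.

($\mathcal F2$) $\int|\nabla f|^2dx<\infty$.

($\mathcal F3$) $\int x_1^2f\,dx\le1$.

Any other bound in ($\mathcal F3$) is reduced to this one by a change of scale. Let $\mathcal F_0$ consist of the infinitely differentiable members of $\mathcal F$ with compact support. For $k=1$, the class of Shevlyakov *et al.* (2008), which requires a continuous derivative and finite Fisher information, lies between $\mathcal F_0$ and $\mathcal F$. We shall see that all such intermediate classes give the same answer.

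The class of scores is $\Psi=L^2(\mathbb R^k;\mathbb R^k)$. No symmetry or smoothness is required of competing scores. Put

$$A=\int\psi\psi^Tf\,dx,\qquad B=-\int\psi\,(\nabla f)^Tdx,\qquad Q=\int\psi\psi^Tdx .$$

We define $V(\psi,f)$ and $\mathrm{VS}(\psi,f)$ as the largest eigenvalues of $B^{-1}AB^{-T}$ and $B^{-1}QB^{-T}$, and as $+\infty$ if $B$ is singular. For $k=1$ this is (1). Their suprema over $\mathcal F$ are denoted by $\overline V(\psi)$ and $\overline{\mathrm{VS}}(\psi)$. The infimum in (4) is taken over $\Psi$, and its analogue at a known density is

$$S_f(v)=\inf\{\mathrm{VS}(\psi,f):\ \psi\in\Psi,\ V(\psi,f)\le v\}\le S(v).$$

### 2.2 Reduction to weight functions

Each $f\in\mathcal F$ is a mixture of uniform densities on balls of radius $z$, with mixing distribution $dG(z)=-\omega z^kg'(z)\,dz$. Condition ($\mathcal F3$) becomes

$$\int z^2\,dG\le m.\tag{6}$$

Conversely, a distribution $G$ that satisfies (6) and has a smooth density with compact support in $(0,\infty)$ gives a member of $\mathcal F_0$.

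For a function $w$ on $(0,\infty)$ put

$$N(w)=\omega\int_0^\infty z^{k+1}w^2\,dz,\qquad Tw(z)=z^{-k}\int_0^zy^{k+1}w(y)^2\,dy .$$

Let $\mathcal H$ be the Hilbert space of *weights*, that is, of functions with $N(w)<\infty$. We identify a weight with the score $\psi(x)=x\,w(|x|)$. For such a score, $Q$, $A$ and $B$ are multiples of the identity matrix. In polar coordinates the factors are $N(w)$ and

$$A(w,f)=\omega\int_0^\infty z^{k+1}w^2g\,dz=\int Tw\,dG,\qquad B(w,f)=\int w\,dG .$$

Thus $V=A/B^2$ and $\mathrm{VS}=N/B^2$. By ($\mathcal F1$) and ($\mathcal F2$), $\sqrt{A}$ is a continuous seminorm and $B$ is a continuous linear functional on $\mathcal H$.

**Lemma 1.** *For each $\psi\in\Psi$ there is a weight $w\ge0$ such that $V(w,f)\le V(\psi,f)$ and $\mathrm{VS}(w,f)\le\mathrm{VS}(\psi,f)$ for all $f\in\mathcal F$.*

PROOF. On each sphere $|x|=z$, let $x^T\xi(z)$ be the orthogonal projection of the first coordinate $\psi_1$ onto the linear functions. For $k=1$ this is the odd part of $\psi$. Put $w=|\xi|$. Projection does not increase norms, so $N(w)\le Q_{11}$ and $A(w,f)\le A_{11}$. Since $\nabla f$ is linear on each sphere,

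$$|B^Te_1|=\Big|\int\psi_1\nabla f\,dx\Big|=\Big|\int\xi\,dG\Big|\le B(w,f),$$

where $e_1$ is the first basis vector. If $B$ is singular there is nothing to prove. Otherwise the claim follows from $A_{11}\le V(\psi,f)|B^Te_1|^2$ and $Q_{11}\le\mathrm{VS}(\psi,f)|B^Te_1|^2$. ∎

### 2.3 Pointwise form of the guarantees

For $\beta>0$ and $b,c\ge0$ consider the inequalities, understood almost everywhere,

$$w(z)\ge\ell(z):=\beta+b(m-z^2),\tag{7}$$

$$w(z)\ge\rho(z):=\tfrac12\big[Tw(z)+1/v+c(m-z^2)\big].\tag{8}$$

**Lemma 2.** *Let $w\in\mathcal H$.*

1. *Inequality (7) implies $B(w,f)\ge\beta$ on $\mathcal F$, and hence $\overline{\mathrm{VS}}(w)\le N(w)/\beta^2$. Inequality (8) implies $\overline V(w)\le v$.*
2. *If $B(w,f)\ge\beta$ on $\mathcal F_0$, then (7) holds for some $b\ge0$.*
3. *If $w\ge0$ and $V(w,f)\le v$ on $\mathcal F_0$, then a positive multiple of $w$ satisfies (8) for some $c\ge0$.*

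PROOF. For Part 1, integrate with respect to $G$ and use (6). From (8) this gives $2B\ge A+1/v$, so that $B>0$ and $A\le2B-1/v\le vB^2$.

Next let $h$ be locally integrable on $(0,\infty)$, with $\int h\,dG\ge0$ for all smooth, compactly supported $G$ satisfying (6). Concentrating $G$ near one or two Lebesgue points $y<\sqrt m<z$ of $h$ gives

$$h(y)\ge0,\qquad \frac{h(y)}{m-y^2}\ge\frac{h(z)}{m-z^2}.$$

Therefore $h(z)\ge c(m-z^2)$ almost everywhere, where $c\ge0$ is the infimum of $h(y)/(m-y^2)$ over these $y$. The choice $h=w-\beta$ proves Part 2.

In Part 3, the pairs $(B(w,f),A(w,f))$, $f\in\mathcal F_0$, form a convex set disjoint from the open convex set $\{A>vB^2\}$. A separating line cannot be vertical, and it can be raised until it touches the parabola. Hence $A\le2sB-s^2/v$ on $\mathcal F_0$ for some $s$. Both $A$ and $B$ are positive, so $s>0$. Replace $w$ by $w/s$ and take $h=2w-Tw-1/v$. ∎

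By Lemma 2, both criteria of a nonnegative weight have the same suprema over $\mathcal F_0$ as over $\mathcal F$. Together with Lemma 1, this shows that $S(v)$ and the optimal nonnegative weights are the same for every class between $\mathcal F_0$ and $\mathcal F$.

## 3 Robustness under a Variance Constraint

### 3.1 Preliminaries

We first recall the unconstrained solution in the present notation. Smith's weight in dimension $k$ is

$$w_0(z)=(k+6-z^2)_+ .$$

It satisfies (7) with $\beta=4$ and $b=1$. The density $f_0\propto w_0(|x|)^2$ has $dG\propto z^{k+1}w_0\,dz$ and gives equality in (6), so $B(w_0,f_0)=4$. By the Cauchy–Schwarz inequality,

$$\mathrm{VS}(w,f_0)\ge\mathrm{VS}(w_0,f_0)=\overline{\mathrm{VS}}(w_0),\tag{9}$$

with equality only if $w$ is a multiple of $w_0$. Put $v_0=\overline V(w_0)$, which is finite because $Tw_0$ is bounded.

At the standard normal density $\varphi$ we have $A=\int x_1^2w^2\varphi\,dx$ and $B=\int x_1^2w\varphi\,dx$. Nonzero constants are not in $\mathcal H$, so $V(w,\varphi)>1$ for every weight. Thus $v_0>1$, and by Lemma 1 no score in $\Psi$ has $\overline V\le1$. The next lemma shows that every level $v>1$ can be guaranteed. Constants in $O(\cdot)$ and $\asymp$ depend only on $k$.

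**Lemma 3.** *For all small $\varepsilon>0$ there are a weight $w\ge0$ and a number $a$, with $a\to\infty$ as $\varepsilon\to0$, such that*

$$\varepsilon a^{-k}e^{a^2/2}\asymp1,\qquad\overline V(w)\le\frac1{1-\varepsilon},\qquad\overline{\mathrm{VS}}(w)\le\frac\omega m\,a^m\big(1+O(a^{-2})\big).$$

PROOF. Define

$$h(z)=\frac{k\varepsilon}2\,z^{-k}e^{z^2/2}\int_0^zy^{k-1}e^{-y^2/2}dy,\qquad H(z)=1+\frac12\int_0^zy\,h(y)\,dy .$$

Then $h\ge\varepsilon/2$ and $zh'+kh=z^2h+k\varepsilon/2$, whence

$$(z-k/z)\,h\le h'\le zh.\tag{10}$$

On $[0,2\sqrt k]$, both $h$ and $H-1$ are $O(\varepsilon)$. For $z\ge2\sqrt k$, (10) gives $(h-H)'\ge zh/4\ge h'/4$, so that $h-H\ge h/4-1-O(\varepsilon)$. Since $h\to\infty$, there is a first point $a$ at which $h=H$, and $1\le h(a)\le5$ for small $\varepsilon$. It follows that $a\to\infty$ and $\varepsilon a^{-k}e^{a^2/2}\asymp1$.

Put $\eta=h/H$, and let $w=1-\eta$ on $[0,a]$ and $w=0$ beyond $a$. On $[0,a]$,

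$$z\eta'+k\eta=z^2\Big(\eta-\frac{\eta^2}2\Big)+\frac{k\varepsilon}{2H}\le\frac{z^2(1-w^2)+k\varepsilon}2 .$$

Multiplying by $2z^{k-1}$ and integrating gives $2\eta\le z^2/m-Tw+\varepsilon$. This is (8) with $1/v=1-\varepsilon$ and $c=1/m$. The inequality persists beyond $a$, because $\rho$ decreases there.

By (10), $h(z)/z^2$ increases for $z^2\ge m$. Since $\eta\le h$, we obtain $1-w(z)\le O(\varepsilon)+5z^2/a^2$ for all $z$. Hence $B(w,f)\ge1-O(a^{-2})$ on $\mathcal F$. Finally, $N(w)\le\omega a^m/m$. ∎

### 3.2 A three-parameter family of weights

Fix $v>1$. For positive $\beta,b,c$ consider the equation

$$w=\max\{0,\ell,\rho\},\tag{11}$$

with $\ell$ and $\rho$ from (7) and (8). It is a Volterra equation, since $\rho(z)$ involves $w$ only on $[0,z]$. By Gronwall's inequality it has at most one continuous solution on $[0,\infty)$. We call the triple $(\beta,b,c)$ *admissible* if such a solution exists and has compact support. In that case put

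$$r^2=m+\beta/b,\qquad K_1=\{w=\ell\}\subset[0,r],\qquad K_2=\{w=\rho\}.$$

**Lemma 4.** *For an admissible triple, $\rho-\ell$ has at most three zeros in $(0,r]$, so $K_1\cap K_2$ is finite. Moreover, $w$ vanishes to the right of its first zero.*

PROOF. The relation $C(z^2)=T\ell(z)+1/v+c(m-z^2)-2\ell(z)$ defines a polynomial $C$ of degree three, and

$$\Delta(z):=2z^k(\rho-\ell)=z^kC(z^2)+\int_0^zy^{k+1}(w^2-\ell^2)\,dy.\tag{12}$$

On $[0,r]$ we have $w-\ell=(\rho-\ell)_+$. Hence $\Delta'=(z^kC(z^2))'+\alpha\Delta$ with $\alpha=\frac12z(w+\ell)1_{\{\Delta>0\}}$. The function $\Delta\exp(-\int_0^z\alpha)$ vanishes at $0$, and its derivative is $(z^kC(z^2))'$ times a positive continuous function. This derivative has at most three positive zeros, so Rolle's theorem gives the first claim.

At a zero of $w$, both $\ell$ and $\rho$ are nonpositive. If $w$ is continued by zero from there, both decrease, so the continuation solves (11). Uniqueness gives the second claim. ∎

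The score $x\,w(|x|)$ is therefore odd, continuous, piecewise continuously differentiable and compactly supported. For $i=1,2$ define

$$E(z)=\exp\int_{K_2\cap(z,\infty)}y\,w\,dy,\qquad g_i(z)=\int_{K_i\cap(z,\infty)}y\,wE\,dy,\qquad d\mu_i=\omega z^{k+1}wE\,1_{K_i}\,dz .$$

Let $M_i$ be the total mass of $\mu_i$. If $M_i>0$, then $f_i(x)=g_i(|x|)/M_i$ is a Lipschitz density with compact support and mixing distribution $\mu_i/M_i$. The parameters will be fixed by the three equations

$$\int(m-z^2)\,d\mu_1=0,\qquad\int(m-z^2)\,d\mu_2=0,\qquad\beta M_1=N(w).\tag{13}$$

The first two say that $f_1$ and $f_2$ have unit variance in each coordinate.

### 3.3 Minimax property

**Theorem 1.** *Let $1<v<v_0$, let an admissible triple satisfy (13), and put $\psi_v(x)=x\,w(|x|)$. Then $M_1,M_2>0$, the densities $f_1,f_2$ belong to $\mathcal F$, and $\psi_v$ is given by (5) almost everywhere. For all $f\in\mathcal F$, and all $\psi\in\Psi$ with $V(\psi,f_2)\le v$,*

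$$V(\psi_v,f)\le V(\psi_v,f_2)=v,$$

$$\mathrm{VS}(\psi_v,f)\le\mathrm{VS}(\psi_v,f_1)=N(w)/\beta^2\le\mathrm{VS}(\psi,f_1).$$

*In particular, $\psi_v$ solves (4). Every nonnegative weight solving (4) is a multiple of $w$.*

PROOF. Write $N=N(w)$. Since $w(0)\ge\beta$, we have $M_1=N/\beta>0$ and $f_1\in\mathcal F$. Lemma 2 gives $\overline V(w)\le v$ and $\overline{\mathrm{VS}}(w)\le N/\beta^2$.

Differentiating $E$ shows that $E=1+g_2$. The sets $K_1$ and $K_2$ cover $\{w>0\}$ and have finite intersection. Hence $-(g_1+g_2)'=zw(1+g_2)$ almost everywhere, and for every weight $\tilde w$,

$$\int\tilde w\,d\mu_1+\int\tilde w\,d\mu_2=\omega\int_0^\infty z^{k+1}\tilde w\,w\,(1+g_2)\,dz.\tag{14}$$

Suppose that $M_2=0$. Then $g_2=0$, and (14) with the Cauchy–Schwarz inequality gives $\mathrm{VS}(w_0,f_1)\ge M_1^2/N=N/\beta^2$. Thus $\overline{\mathrm{VS}}(w)\le\overline{\mathrm{VS}}(w_0)$, and by (9) $w$ is a multiple of $w_0$. This contradicts $\overline V(w)\le v<v_0$. So $M_2>0$, $f_2\in\mathcal F$, and (5) holds.

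Integrating $w=\ell$ with respect to $\mu_1$ and $w=\rho$ with respect to $\mu_2$, we find

$$B(w,f_1)=\beta,\qquad2B(w,f_2)=A(w,f_2)+1/v .$$

Identity (14) with $\tilde w=w$, together with $\beta M_1=N$, gives $B(w,f_2)=A(w,f_2)$. Both therefore equal $1/v$. This proves $V(w,f_2)=v$ and $\mathrm{VS}(w,f_1)=N/\beta^2$.

By Lemma 1 it remains to consider a weight $\tilde w\ge0$ with $V(\tilde w,f_2)\le v$. Apply the Cauchy–Schwarz inequality separately to the two terms on the right of (14):

$$M_1B(\tilde w,f_1)+M_2B(\tilde w,f_2)\le\sqrt{N\,N(\tilde w)}+M_2\sqrt{A(\tilde w,f_2)/v}\le\sqrt{N\,N(\tilde w)}+M_2B(\tilde w,f_2).$$

Hence $\mathrm{VS}(\tilde w,f_1)\ge M_1^2/N=N/\beta^2$, with equality only if $\tilde w$ is a multiple of $w$. ∎

### 3.4 The optimal estimators

**Theorem 2.** *Let $k\ge1$, and let $\mathcal F$ be defined by ($\mathcal F1$)–($\mathcal F3$). For every $v>1$ the infimum (4) over $\Psi$ is attained by a score $x\,w(|x|)$ with $w\ge0$, and this weight is unique up to a positive factor.*

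1. *If $v\ge v_0$, it is Smith's weight $w_0$.*
2. *If $1<v<v_0$, exactly one admissible triple satisfies (13). The optimal weight is the corresponding solution of (11), and $S(v)=N(w)/\beta^2$.*

PROOF. Part 1 follows from (9) and Lemma 1. In view of Theorem 1, only the existence and uniqueness of the triple in Part 2 remain to be shown.

*Step 1: a minimizer exists.* Consider the weights $w\ge0$ with $B(w,f)\ge1$ and $\sqrt{A(w,f)}\le\sqrt v\,B(w,f)$ for all $f\in\mathcal F$. They form a closed convex subset of $\mathcal H$, which is nonempty by Lemma 3. By Lemma 1 and homogeneity, its element of least norm solves (4).

Call $(w,\beta,b,c)$ feasible if $w\in\mathcal H$, $\beta>0$, $b,c\ge0$, and (7) and (8) hold. No sign condition is put on $w$. By Lemma 2, every feasible quadruple has $N(w)/\beta^2\ge S(v)$, and a positive multiple of our minimizer belongs to a feasible quadruple with equality. Fix this quadruple. Then $b,c>0$, since otherwise $w$ would be bounded below by a positive constant.

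*Step 2: the triple is admissible.* The function $\tilde w=\max\{0,\ell,\rho\}$ satisfies $0\le\tilde w\le w$. Hence $T\tilde w\le Tw$, and $\tilde w$ is feasible with the same parameters. Minimality forces $w=\tilde w$, which is (11).

Let $D=\max\{\beta+bm,\ (1+1/v+cm)/2\}$. Replacing $w$ by $\min\{w,D\}$ on $(0,1/D)$ preserves feasibility, because on that interval the new $Tw$ is at most $1$. By minimality, $w$ is bounded near $0$. So $Tw$, and with it $w$, is continuous on $[0,\infty)$. Since $Tw\le N(w)/(\omega z^k)$, there is a $Z$ such that $\ell<0$ and $\rho<0$ on $[Z,\infty)$, and $w$ vanishes there.

*Step 3: the triple satisfies (13).* Perturb the quadruple by $t(\eta,\dot\beta,\dot b,\dot c)$, where $\eta\in C[0,Z]$ is extended by zero. Up to a positive factor, the derivative of $N/\beta^2$ at $t=0$ is

$$\Lambda_0=\omega\int_0^Zz^{k+1}w\eta\,dz-N(w)\dot\beta/\beta .$$

The derivatives of $\ell-w$ and $\rho-w$ are

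$$\Lambda_1=\dot\beta+\dot b(m-z^2)-\eta,\qquad\Lambda_2=z^{-k}\int_0^zy^{k+1}w\eta\,dy+\tfrac12\dot c(m-z^2)-\eta .$$

Suppose that $\Lambda_0<0$, $\Lambda_1<0$ on $K_1$ and $\Lambda_2<0$ on $K_2$. By compactness, (7) and (8) then hold on $[0,Z]$ for small $t>0$. They also hold beyond $Z$, where the perturbed $\ell$ and $\rho$ decrease from negative values. The perturbed quadruple would be feasible with a smaller $N/\beta^2$, which is impossible.

Thus the range of the linear map $(\Lambda_0,\Lambda_1,\Lambda_2)$ into $\mathbb R\times C(K_1)\times C(K_2)$ misses the open cone of strictly negative elements. By the Hahn–Banach and Riesz theorems, there are $\lambda\ge0$ and finite nonnegative measures $\nu_i$ on $K_i$, not all zero, such that

$$\lambda\Lambda_0+\int\Lambda_1\,d\nu_1+\int\Lambda_2\,d\nu_2=0\tag{15}$$

for every perturbation. Varying $\eta$ and using Fubini's theorem gives

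$$d\nu_1+d\nu_2=\omega z^{k+1}w\gamma\,dz,\qquad\gamma(z)=\lambda+\int_{(z,Z]}\frac{d\nu_2(y)}{\omega y^k}.$$

Both measures are therefore absolutely continuous, and Lemma 4 yields $d\nu_i=\omega z^{k+1}w\gamma\,1_{K_i}dz$. It follows that $-\gamma'=zw\gamma\,1_{K_2}$ with $\gamma(Z)=\lambda$. Hence $\gamma=\lambda E$ and $\nu_i=\lambda\mu_i$, and in particular $\lambda>0$. The coefficients of $\dot b$, $\dot c$ and $\dot\beta$ in (15) now give (13).

*Step 4: the triple is unique.* Let $(\tilde\beta,\tilde b,\tilde c)$ be another admissible solution of (13). By Theorem 1 its weight is $tw$ for some $t>0$. Integrate (8), written for $tw$ and $\tilde c$, with respect to $\mu_2/M_2$. Since $A(w,f_2)=B(w,f_2)=1/v$, the result is $2t\ge t^2+1$. So $t=1$ and equality holds $\mu_2$-almost everywhere, which forces $\tilde c=c$. Next, $N(w)/\tilde\beta^2=S(v)$ gives $\tilde\beta=\beta$. Integrating (7) with respect to $\mu_1$ gives $\tilde b=b$ in the same way. ∎

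The usual route through one least favorable density cannot produce this solution.

**Corollary.** *If $1<v<v_0$, then $S_f(v)<S(v)$ for every $f\in\mathcal F$.*

PROOF. Suppose that $S_f(v)=S(v)$, and let $w$ be the weight from Part 2 of Theorem 2. Then $\mathrm{VS}(w,f)=S(v)$, so $B(w,f)=\beta$ and $G$ is carried by $K_1$. By Lemma 4, inequality (8) is strict $G$-almost everywhere, whence $V(w,f)<v$. So $w$ is a local minimizer of $\mathrm{VS}(\cdot,f)$ in $\mathcal H$, which implies $dG\propto z^{k+1}w\,dz$. Then $w=0$ almost everywhere outside $K_1$, contradicting $M_2>0$. ∎

On the line, the sets $K_1$ and $K_2$ can be identified.

**Theorem 3.** *Let $k=1$. Then $v_0=121/70$. For $1<v<v_0$ there are points $0<p<\sqrt3<q<r$ such that the optimal score is the odd function with*

$$\psi_v(x)=\begin{cases}b\,x(r^2-x^2),&\text{for }0\le x\le p\ \text{ and }\ q\le x\le r,\\[2pt]-2u'(x)/u(x),&\text{for }p\le x\le q,\\[2pt]0,&\text{for }x\ge r,\end{cases}$$

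*where $u$ is a positive solution on $[p,q]$ of Weber's equation $4u''=(3cx^2-3c-1/v)\,u$. On $(p,q)$ the score lies strictly above the cubic.*

PROOF. With $s=z^2\le7$, direct integration gives

$$Tw_0(z)=\frac{49s}3-\frac{14s^2}5+\frac{s^3}7=\frac{968}{35}+\frac{356}{105}(s-3)-\frac{(s-3)^2(68-5s)}{35}.$$

For $s\ge7$, $Tw_0$ decreases. Hence $Tw_0\le\frac{968}{35}+\frac{356}{105}(s-3)$ everywhere. So $A(w_0,f)\le968/35$ and $B(w_0,f)\ge4$ on $\mathcal F$. Both bounds are approached as $G$ concentrates at $\sqrt3$, and therefore $v_0=121/70$.

Now let $1<v<v_0$ and put $R=r^2$, so that $\ell=b(R-z^2)$ and $\beta=b(R-3)$. For $z\le r$,

$$Tw(z)\ge z^2\int_0^1y^2\ell(yr)^2dy=\frac{8b^2R^2z^2}{105}.$$

The measure $\mu_1/M_1$ is carried by $[0,r]$ and has second moment $3$. Consequently

$$\frac{121}{70}>V(w,f_1)\ge\frac{8R^2}{35(R-3)^2},\qquad\text{which gives}\quad R>\frac{33}7.\tag{16}$$

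By (13), each $\mu_i$ has mass on both sides of $\sqrt3$. So the function $\Delta$ of (12) is positive somewhere in $(0,\sqrt3)$ and negative somewhere in $(\sqrt3,r)$. Let $p=\inf\{z:\Delta(z)>0\}$, so that $p<\sqrt3$. Since $w=\ell$ on $(0,p)$, we have $C(p^2)=2(\rho-\ell)(p)\ge0$.

Let $q$ be any zero of $\Delta$ in $(p,r]$. The integral in (12) is positive at $q$, so $C(q^2)<0$. The two leading coefficients of $C$ are $b^2/7$ and $-2b^2R/5$, and Taylor's formula reads

$$C(p^2)=C(q^2)+C'(q^2)(p^2-q^2)+\frac{b^2}7(p^2-q^2)^2\Big(p^2+2q^2-\frac{14R}5\Big).$$

By (16), $p^2+2q^2<3+2R<14R/5$, so the last term is negative. This forces $C'(q^2)<0$. As $w(q)=\ell(q)$, we get

$$\Delta'(q)=C(q^2)+2q^2C'(q^2)<0 .$$

Thus $\Delta$ has a negative derivative at each of its zeros in $(p,r]$, so there is exactly one such zero $q$. We have $q<r$, with $\Delta>0$ on $(p,q)$ and $\Delta<0$ on $(q,r]$. In particular $w(r)=0$, and $w$ vanishes beyond $r$ by Lemma 4. Now $\mu_2$ is carried by $[p,q]$ and $\mu_1$ by $[0,p]\cup[q,r]$. Since both have mass on either side of $\sqrt3$, it follows that $q>\sqrt3$ and $p>0$.

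On $[p,q]$, multiply $w=\rho$ by $2x$ and differentiate. This gives $2\psi_v'-\psi_v^2=1/v+3c-3cx^2$. With $u=\sqrt E$ we have $\psi_v=-2u'/u$ there, and Weber's equation follows. ∎

### 3.5 The cost of high efficiency

The sample mean guarantees the variance $1$ but has infinite sensitivity. We now find how fast the sensitivity must grow as this variance is approached.

**Theorem 4.** *Fix $k\ge1$ and put $L=\log(v/(v-1))$. For the class $\mathcal F$, as $v\downarrow1$,*

$$S(v)=\frac{\omega}{k+2}\big(2L+k\log L+O(1)\big)^{(k+2)/2},\qquad\frac{S(v)}{S_\varphi(v)}=1+O(1/L).$$

PROOF. Put $\varepsilon=1-1/v=e^{-L}$ and take $a$ from Lemma 3. Then $a^2=2L+k\log L+O(1)$, and

$$S_\varphi(v)\le S(v)\le\frac\omega m\,a^m\big(1+O(a^{-2})\big).$$

It suffices to prove a matching lower bound for $S_\varphi(v)$. By Lemma 1, consider a weight $w\ge0$ with $V(w,\varphi)\le v$. Scale it so that $A=B$ at $\varphi$. Then $B=1/V(w,\varphi)$ lies in $[1-\varepsilon,1]$, and

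$$\int x_1^2(1-w)^2\varphi\,dx=1-2B+A\le\varepsilon .$$

From $w^2\ge1-2(1-w)$ and the Cauchy–Schwarz inequality,

$$\mathrm{VS}(w,\varphi)\ge\int_{|x|<a}x_1^2w^2dx\ge\frac\omega m\,a^m-2\Big(\varepsilon\int_{|x|<a}\frac{x_1^2}{\varphi}\,dx\Big)^{1/2}.$$

The last integral is $O(a^ke^{a^2/2})$, so the subtracted term is $O(a^k)=O(a^{m-2})$. ∎

At high efficiency, then, protection over the whole class costs asymptotically no more sensitivity than protection at the known normal density. The classical redescenders do not achieve this, whatever their rejection point.

**Example 1.** Let $w=(1-z^2/R)_+^j$, which is Smith's weight for $j=1$ and Tukey's biweight for $j=2$. Concentrating $G$ at $\sqrt m$ gives $\overline{\mathrm{VS}}(w)\ge N(w)/w(\sqrt m)^2$, so finite sensitivity requires $R>m$. The same limit and Bernoulli's inequality give

$$\overline V(w)\ge m\int_0^1y^{k+1}\Big(1+\frac{m(1-y^2)}{R-m}\Big)^{2j}dy\ge1+\frac{4jm}{(m+2)(R-m)}.$$

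Hence $\overline V(w)\le v$ requires

$$R\ge m+\frac{4jm}{(m+2)(v-1)}.\tag{17}$$

Since $N(w)\propto R^{m/2}$, the maximal sensitivity is at least a constant times $(v-1)^{-(k+2)/2}$. By Theorem 4, the optimum grows only as a power of $\log(1/(v-1))$.

**Example 2.** The gain is already large for $k=1$ and $1/v=0.95$. By (17), Smith's weight needs $R\ge48.6$ and the biweight needs $R\ge94.2$. The lower bounds on their maximal sensitivities are

$$\frac{16\,R^{7/2}}{105\,(R-3)^2}>58\qquad\text{and}\qquad\frac{256\,R^{11/2}}{3465\,(R-3)^4}>76,$$

both expressions being increasing in these ranges.

For comparison, take $w=(1-t^3)_+$ with $t=z^2/12$. It satisfies (7) with $\beta=3/4$ and $b=1/12$. With $c=7/20$, inequality (8) reduces to $30t^2-40t^3+12t^6\le3$ on $[0,1]$. For $t\le0.58$, the first two terms sum to at most $5/2$ and the last is below $1/2$. On $[0.58,1]$ the polynomial first decreases and then increases to the value $2$. So (8) holds, and

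$$S(1/0.95)\le\frac{N(w)}{\beta^2}=\frac{256}{405}\,12^{3/2}<27 .$$

## 4 Concluding Remarks

For spherically symmetric unimodal densities with a known bound on the variance, Theorem 2 gives the best guaranteed sensitivity at every attainable level of guaranteed asymptotic variance. Smith's estimator is one end of this family of solutions. Every member has a finite rejection point, although none is imposed, whereas the score (2) at the normal density has none.

The parameters $\beta,b,c$ are characterized by (13) and are not given in closed form. The description by three arcs in Theorem 3 is proved only on the line; in higher dimensions Lemma 4 shows that there are at most four. As in Shevlyakov *et al.* (2008), the results concern the functionals $V$ and $\mathrm{VS}$. Bias under asymmetric contamination and estimation of the scale are not treated.

## References

Bercher, J.-F. (2012), On a $(\beta,q)$-generalized Fisher information and inequalities involving $q$-Gaussian distributions, *J. Math. Phys.*, **53**, 063303.

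Fraiman, R., Yohai, V.J. and Zamar, R.H. (2001), Optimal robust M-estimates of location, *Ann. Statist.*, **29**, 194-223.

Hampel, F.R., Rousseeuw, P.J. and Ronchetti, E. (1981), The change-of-variance curve and optimal redescending M-estimators, *J. Amer. Statist. Assoc.*, **76**, 643-648.

Huber, P.J. (1964), Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73-101.

Isii, K. (1962), On sharpness of Tchebycheff-type inequalities, *Ann. Inst. Statist. Math.*, **14**, 185-197.

Jaffe, A.Q., Yang, C., García Trillos, N. and Sen, B. (2026), Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry, arXiv:2610.35858.

John, F. (1948), Extremum problems with inequalities as subsidiary conditions. In: *Studies and Essays Presented to R. Courant*, (Interscience, New York), 187-204.

Khinchin, A.Ya. (1938), On unimodal distributions, *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.*, **2**, 1-7 (in Russian).

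Lisitsin, D.V. and Gavrilov, K.V. (2015), On properties of conditionally optimal estimates, *Science Bulletin of the NSTU*, **58**, No. 1, 76-93 (in Russian).

Lutwak, E., Yang, D. and Zhang, G. (2005), Cramér–Rao and moment-entropy inequalities for Renyi entropy and generalized Fisher information, *IEEE Trans. Inform. Theory*, **51**, 473-478.

Martin, R.D. and Zamar, R.H. (1993), Efficiency-constrained bias-robust estimation of location, *Ann. Statist.*, **21**, 338-354.

Shevlyakov, G., Morgenthaler, S. and Shurygin, A. (2008), Redescending M-estimators, *J. Statist. Plann. Inference*, **138**, 2906-2917.

Shevlyakov, G.L. and Vilchevski, N.O. (2002), *Robustness in Data Analysis: criteria and methods*, (VSP, Utrecht).

Shurygin, A.M. (1994), Variational optimization of the estimator stability, *Automation and Remote Control*, **55**, 1611-1622.

Terrell, G.R. (1990), The maximal smoothing principle in density estimation, *J. Amer. Statist. Assoc.*, **85**, 470-477.
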